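# Synchronization over Any Group under Adversarial Corruption via Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In group synchronization, each node of a graph carries an unknown element $x_v$ of a group $\Gamma$, and each edge reports $x_u^{-1}x_v$. We study exact recovery when an adversary replaces many of the reports. Relaxations that work for general groups use one variable per group element, so they are unavailable for rotations, rigid motions and other large groups. Methods based on short cycles apply to these groups, but need dense graphs.

We give a deterministic algorithm that only multiplies, inverts and compares group elements. It recovers the labels whenever the Laplacian of the corrupted edges is at most $1-\delta$ times that of the clean edges. For fixed $\delta>0$ it runs in polynomial time, independently of the group. If the corruptible edges are chosen independently at a fixed rate $\eta<1/2$, the algorithm succeeds on every graph whose edge connectivity is at least $(2+\epsilon)\log n/I(\eta)$, where $I(\eta)=-\log(2\sqrt{\eta(1-\eta)})$. The constant $2$ is optimal for every nontrivial group. If the adversary also chooses the edges, the algorithm tolerates any fraction below $1/4$ at each node from $O(n)$ measurements.

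## 1. Introduction

Many inference problems ask for the states of $n$ objects when only the relative states of some pairs can be measured. The states are camera orientations in structure from motion, rigid motions in scan registration, permutations in multi-image matching, and signs in two-community clustering. In each case they lie in a group $\Gamma$, and a correct measurement on the pair $(u,v)$ equals $x_u^{-1}x_v$.

Wrong measurements are common, and they need not look random. A symmetric building, for instance, produces many wrong rotations that agree with each other. It is therefore natural to let an adversary choose the wrong values. The corrupted positions may be random, as in the Massart noise model of learning theory, or adversarial as well.

The statistical side of the problem is simple. If every cut of the graph contains more clean edges than corrupted ones, then the truth is the labeling that violates the fewest measurements, whatever the group. Finding that labeling is NP-hard in general. This leaves the following question.

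> *Can a polynomial-time algorithm recover the labels, over an arbitrary group and against adversarial values, at the corruption rate and the connectivity that are statistically necessary?*

To our knowledge this was open even for $SO(3)$ on an Erdős–Rényi graph. We answer it affirmatively.

### 1.1 Our Approach

We treat synchronization as a clustering problem on $V\times\Gamma$. This set is partitioned into *sheets* $\{(v,gx_v):v\in V\}$, one for each $g\in\Gamma$. Each measurement claims that certain pairs of points share a sheet. The semidefinite relaxation of this clustering problem is exact under a simple spectral condition, but it is infinite when $\Gamma$ is.

We solve the relaxation on a *window* of polynomial size, consisting of the points that a random walk visits with non-negligible probability. The difficulty is that the walk leaves its sheet whenever it crosses a corrupted edge. On a poorly expanding graph the window may then contain only small fragments of sheets.

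Our main technical result is that these fragments can be glued together. The gluing error is a small multiple of the total probability that the walk assigns to corrupted edges. Hence the solution of the windowed program defines a better walk, which gives a better window, and the error falls geometrically.

### 1.2 Related Work

Three lines of work are closest to ours. Table 1 summarizes them.

#### 1.2.1 Signs and Permutations

For $\Gamma=\mathbb Z_2$, Abbe et al. (2014) show that a semidefinite program is exact when the clean Laplacian dominates the corrupted one. Hajek et al. (2016) show that it attains the sharp threshold on Erdős–Rényi graphs. Guruswami et al. (2023) use the same condition on general graphs through expander decomposition. Our hypothesis is this condition with a margin. What is new is that it suffices for efficient recovery over every group.

For permutations, Huang and Guibas (2013) tolerate adversarial errors up to a quarter of the algebraic connectivity at each node. Their relaxation uses the entries of permutation matrices. Relaxing a clustering to a convex set of matrices, as we do on the window, is standard in correlation clustering (Mathieu and Schudy, 2010; Chen et al., 2014).

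#### 1.2.2 General Finite Groups

Chen et al. (2016) characterize exact recovery from independent noisy measurements in terms of the minimum cut. Their decoder is maximum likelihood.

Synchronization over a finite group is a case of Unique Games (Khot, 2002), and $V\times\Gamma$ is the vertex set of its label-extended graph. Arora et al. (2008) treat expanders. Kolla et al. (2011) treat random positions with adversarial values. Both find approximately satisfying labelings in time polynomial in $|\Gamma|$.

#### 1.2.3 Continuous Groups

Wang and Singer (2013) prove exact recovery of rotations on dense random graphs with uniformly distributed outliers. Lerman and Shi (2022) handle compact groups and adversarial values, provided that most short cycles through each edge are otherwise clean. Li et al. (2024) use longer cycles of a fixed length $c$. A random graph needs $\Omega(n^{1+1/(c-1)})$ edges before most of its edges lie on such cycles. Maunu and Lerman (2023) tolerate an adversarial fraction $1/8$ per node over $SO(3)$, given a suitable initialization and a connectivity condition.

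| Paper | Group | Wrong values | Graph | Time |
|---|---|---|---|---|
| Abbe et al.; Hajek et al. | $\mathbb Z_2$ | random flips | random or expanding | polynomial |
| Huang and Guibas | permutations | adversarial | expanding | polynomial |
| Chen et al. (2016) | finite | independent | general | exponential |
| Kolla et al. (approximate) | finite | adversarial | degree growing with $\lvert\Gamma\rvert$ | polynomial in $\lvert\Gamma\rvert$ |
| Wang and Singer | $SO(d)$ | uniform | dense random | polynomial |
| Lerman and Shi | compact | adversarial | many short cycles | polynomial |
| **This paper** | **any** | **adversarial** | **general** | **polynomial** |

*Table 1: Guarantees for robust synchronization. Results for uniform outliers can allow corruption rates above $1/2$. This is impossible against an adversary, and we do not treat that regime.*

## 2. Main Results

Let $G=(V,E)$ have $n$ nodes and $m$ edges. We allow parallel edges, but no loops or isolated nodes. An edge $e$ from $u$ to $v$ carries a measurement $Y_e\in\Gamma$, which is read as $Y_e^{-1}$ in the opposite direction. The edge is *clean* if $Y_e=x_u^{-1}x_v$ and *bad* otherwise. Let $C$ and $B$ be the sets of clean and bad edges. To *recover* $x$ means to find it up to a common left factor.

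We access $\Gamma$ through multiplication, inversion and equality tests. Every element that we form is a product of polynomially many measurements and their inverses. For permutations and rational matrices, our polynomial bounds therefore also hold for bit complexity.

Give the edges known weights $w_e>0$. Let $L_e$ be the matrix of the quadratic form $y\mapsto w_e(y_u-y_v)^2$, and put $L_F=\sum_{e\in F}L_e$.

**Definition (Domination).** Let $0<\delta<1$ and $\Delta\ge0$. An instance is *$(\delta,\Delta)$-dominated* if there is a diagonal matrix $D\succeq0$ with $\operatorname{tr}D\le\Delta\,w(E)$ and
$$L_B\preceq(1-\delta)L_C+D .$$
It is *$\delta$-dominated* if this holds with $\Delta=0$.

The definition places no condition on the values carried by the bad edges.

### 2.1 Algorithm

Scale the weights so that $w(E)=1$, and set
$$q=1+\lceil 2/\delta\rceil,\qquad \zeta=\frac1{4nm},\qquad \tau=\Big(\frac{\delta\zeta}{8}\Big)^{2q+2},\qquad t_0=\Big\lceil\frac{\log(1/\tau)}{\zeta}\Big\rceil .$$
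The algorithm maintains a vector $p\in[0,1]^E$, where $p_e$ is its confidence that $e$ is clean.

**The window.** Define a walk on $V\times\Gamma$ as follows. From $(u,a)$, for each edge $e$ from $u$ to $v$, it moves to $(v,aY_e)$ with probability $w_ep_e$. With the remaining probability it stays.

For each node $v$, start with unit mass at $(v,1)$ and evolve the mass for $t_0$ steps. After each step, delete every entry smaller than $\tau$. Whenever a point $(r,a)$ has surviving mass, including at time $0$, put $(v,a^{-1})$ in the window $W(p)$. At most $1/\tau$ entries survive each step, so $|W(p)|\le n(t_0+1)/\tau$.

**The program.** Call $p\in[0,1]^E$ *admissible* if there is a diagonal $D'\succeq0$ with $\operatorname{tr}D'\le\Delta$ and
$$\sum_e p_eL_e+D'\succeq\tfrac12L_E. \tag{1}$$
Given a window $W$, we solve the following semidefinite program in $p$, $D'$ and a matrix $K$ indexed by $W$:
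$$
\begin{aligned}
\max\quad&\textstyle\sum_e w_ep_e\\
\text{s.t.}\quad&p\text{ is admissible},\quad K\succeq0,\quad \operatorname{diag}K=\mathbf 1,\\
&K_{(u,a),(v,b)}=p_e\qquad\quad\ \text{if }a^{-1}b=Y_e,\\
&K_{(u,a),(v,b)}\le1-p_e\quad\ \text{if }a^{-1}b\ne Y_e .
\end{aligned}\tag{2}
$$
The last two constraints range over all edges $e$ from $u$ to $v$ and all $(u,a),(v,b)\in W$. In the intended solution, $K$ indicates which points share a sheet.

> **Algorithm 1: Filter$(\delta,\Delta)$**
> 1. Set $p\leftarrow\mathbf 1$.
> 2. Repeat $\lceil\log_4(4m)\rceil$ times: build $W(p)$, solve (2) on it, and replace $p$ by the optimal vector.
> 3. Return $p$.

To *contract* an edge $e$ from $u$ to $v$, merge $v$ into $u$. Every edge from $v$ to $z$ with measurement $Y$ becomes an edge from $u$ to $z$ with measurement $Y_eY$. Loops are deleted.

> **Algorithm 2: Sync$(\delta)$**
> 1. While more than one node remains, run Filter$(\delta,0)$ on the current graph and contract an edge that maximizes $w_ep_e$.
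> 2. The contracted edges form a spanning tree of $G$. Let $\hat x$ satisfy the measurements on this tree.
> 3. Let $\hat C$ and $\hat B$ be the edges of $G$ that $\hat x$ satisfies and violates. Return $\hat x$ if $L_{\hat B}\preceq(1-\delta)L_{\hat C}$. Otherwise report failure.

Both algorithms also report failure if a program is infeasible. Their running time is $(m/\delta)^{O(1/\delta)}$ times a polynomial in the bit length of the weights. The last test makes every output of Sync trustworthy, with no assumption on the data.

**Theorem 1.** *If $G$ is connected and Sync returns $\hat x$, then $\hat x$ minimizes the total weight of violated measurements. It is the only minimizer up to a common left factor.*

### 2.2 Performance Analysis

Our main result is deterministic.

**Theorem 2.** *Let $\Gamma$ be any group.*

*(a) On a $(\delta,\Delta)$-dominated instance, Filter returns a vector $p$ with*
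$$\sum_{e\in C}w_e(1-p_e)+\sum_{e\in B}w_ep_e\le\Big(\frac1m+\frac{6\Delta}{\delta^2}\Big)w(E).$$

*(b) On a connected $\delta$-dominated instance, Sync recovers $x$.*

We apply it first to the following model.

**Definition (Massart corruption).** Each edge is *marked* independently with probability $\eta\in(0,1/2)$. Unmarked edges are clean. An adversary who sees $G$, $x$ and all the marks chooses the measurements on the marked edges.

Recall that $I(\eta)=-\log(2\sqrt{\eta(1-\eta)})$.

**Theorem 3.** *Fix $\eta\in(0,1/2)$ and $\epsilon\in(0,1]$. For every group and every adversary, the following are achieved in polynomial time.*

*(a) If $G$ has edge connectivity $\lambda$ and*
$$\lambda\,I(\eta)\ge(2+\epsilon)\log n,$$
*then $x$ is recovered with probability at least $1-n^{-\epsilon/4}$.*

*(b) Let $G$ be an Erdős–Rényi graph with edge probability $a\log n/n$, where $a$ is a constant with $a(\sqrt{1-\eta}-\sqrt\eta)^2>1$. Then $x$ is recovered with probability $1-o(1)$.*

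*(c) On every graph, with probability at least $1-e^{-n}$, all but $2+240\sqrt{nm}/(1-2\eta)^2$ edges are correctly classified as clean or bad.*

Theorem 2 also covers adversarial positions.

**Corollary 4.** *Let $G$ be $d$-regular, with second largest adjacency eigenvalue at most $\gamma d<d$. Suppose that each node meets at most $(1-\delta)(1-\gamma)d/4$ bad edges. Then Sync with unit weights recovers $x$, over any group.*

We comment on the parameters.

- **The group.** Neither the conditions nor the number of operations depends on $\Gamma$. The group need not be compact or abelian, and no matrix representation is needed.
- **The corruption rate.** Every fixed $\eta<1/2$ is allowed. Near $1/2$ we have $I(\eta)\approx(1-2\eta)^2/2$. The exponent of the running time in Theorem 3(a) is $O(1/(\epsilon(1-2\eta)))$.
- **The graph.** Theorem 3(a) needs neither expansion nor short cycles. Part (c) needs only a large constant average degree to classify $99\%$ of the edges.
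- **The number of measurements.** Regular graphs with $\gamma=O(1/\sqrt d)$ exist. Hence Corollary 4 tolerates any per-node fraction below $1/4$ with $O(n)$ edges.

### 2.3 Lower Bounds

The constants $2$ and $1/4$ cannot be improved, even with unlimited computation.

**Theorem 5.** *Let $\Gamma$ be any nontrivial group.*

*(a) Fix $\eta\in(0,1/2)$ and $\epsilon>0$. Let $n$ be odd and $\lambda\ge2$ be even, with $\lambda I(\eta)\le(2-\epsilon)\log n$. There are a graph of edge connectivity $\lambda$, a distribution of labelings and a Massart adversary for which every estimator recovers $x$ with probability $o(1)$.*

*(b) On the complete graph with $n$ divisible by $4$, no estimator recovers $x$ from every instance with at most $n/4$ bad edges at each node.*

Thus Theorem 3(a) is the best possible condition in terms of edge connectivity, although particular graphs may need less. Theorem 3(b) is sharp for every group with an element of order two, such as $SO(3)$. Indeed, the adversary can then simulate random flips over $\mathbb Z_2$, where recovery is impossible for $a(\sqrt{1-\eta}-\sqrt\eta)^2<1$ (Hajek et al., 2016).

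## 3. Proofs

This section proves the positive results. Theorem 5 is proved in Appendix B.

### 3.1 Proof of Theorem 1

Let $x'$ be any labeling, and partition $V$ by the value of $x'_v\hat x_v^{-1}$. Let $F$ be the set of edges between different parts. Outside $F$, the two labelings satisfy the same edges. Every edge of $F\cap\hat C$ is violated by $x'$. So the cost of $x'$ exceeds that of $\hat x$ by at least $w(F\cap\hat C)-w(F\cap\hat B)$.

Apply $L_{\hat B}\preceq(1-\delta)L_{\hat C}$ to the indicator vector of each part and add the results. This gives $w(F\cap\hat B)\le(1-\delta)w(F\cap\hat C)$. The excess is therefore positive unless $F$ is empty. Since $G$ is connected, $F$ is empty only if there is a single part. ∎

### 3.2 Proof of Theorem 2

#### 3.2.1 Proof Outline and Preliminaries

Assume that $w(E)=1$ and that the instance is $(\delta,\Delta)$-dominated. We measure progress by
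$$\beta(p)=\sum_{e\in B}w_ep_e .$$
The theorem follows from a bound on one round of Filter.

**Lemma 6.** *Let $p$ be admissible. Then program (2) on $W(p)$ is feasible, and every optimal vector $p'$ satisfies*
$$\sum_{e\in C}w_e(1-p'_e)\le\beta(p')\le\frac{\beta(p)}4+\frac1{8m}+\frac{2\Delta}{\delta^2}.$$

The proof has three steps.

*Step 1.* For each node $r$, we define a function $H_r$ on $V$. It is tiny wherever the window misses the sheet through $(r,1)$.

*Step 2.* From a small power of these functions we build a partition of unity that varies slowly along clean edges.

*Step 3.* We use it to glue the sheet fragments of $K$ into one unit vector per node, and apply domination to these vectors.

Step 2 is a discrete relative of the logarithmic estimate of Moser (1961) for positive supersolutions. Step 3 resembles IMS localization (Cycon et al., 1987). The truncation of the walk follows Spielman and Teng (2013).

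For $F\subseteq E$ and a map $\phi$ from $V$ to a Euclidean space, write
$$\mathcal E_F(\phi)=\sum_{e=uv\in F}w_e\|\phi(u)-\phi(v)\|^2,\qquad \mathcal E^p_F(\phi)=\sum_{e=uv\in F}w_ep_e\|\phi(u)-\phi(v)\|^2 .$$
Suppose that every $\phi(v)$ is a unit vector. Apply domination and (1) to each coordinate of $\phi$ and sum. This gives
$$\mathcal E_B(\phi)\le(1-\delta)\mathcal E_C(\phi)+\Delta, \tag{3}$$
$$\mathcal E^p_E(\phi)\ge\tfrac12\mathcal E_E(\phi)-\Delta. \tag{4}$$
Below we put $c_e=w_ep_e$ and $W=W(p)$.

#### 3.2.2 Step 1: What the Window Contains

Define a matrix $P$ on $V$ by
$$P(u,v)=\sum_{e=uv\in C}c_e\quad(u\ne v),\qquad P(v,v)=1-\sum_{e\ni v}c_e .$$
It describes the walk killed at its first bad edge. It is symmetric and nonnegative, with row sums at most one. Define
$$H_r(v)=\tau+\sum_{t\ge0}(1-\zeta)^tP^t(v,r).$$
Then $H_r>0$ and $H_v(v)\ge1$. Call the pair $(r,v)$ *missing* if $(v,x_r^{-1}x_v)\notin W$. We claim that
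$$H_r(v)\le3\tau/\zeta^2\qquad\text{whenever $(r,v)$ is missing.} \tag{5}$$

To see this, consider the truncated walk started at $(v,1)$. Let $y_t(r)$ be its mass at $(r,x_v^{-1}x_r)$ after $t$ steps. Clean edges keep the walk on this sheet, and truncation removes less than $\tau$ from each point. Hence $y_t\ge Py_{t-1}-\tau\mathbf 1$ entrywise. Since $P\mathbf 1\le\mathbf 1$, induction gives
$$y_t(r)\ge P^t(v,r)-t\tau.$$
If $(r,v)$ is missing, then $y_t(r)=0$ for all $t\le t_0$. Therefore
$$H_r(v)\le\tau+\tau\sum_{t\ge0}t(1-\zeta)^t+\sum_{t>t_0}(1-\zeta)^t\le\tau+\frac{\tau}{\zeta^2}+\frac\tau\zeta ,$$
which proves (5).

The definition of $H_r$ also gives $PH_r\le H_r/(1-\zeta)\le(1+2\zeta)H_r$. Divide the $v$th entry by $H_r(v)$ and rearrange:
$$\sum_{e=vu\in C}c_e\Big(\frac{H_r(u)}{H_r(v)}-1\Big)\le2\zeta+\sum_{e\in B,\ e\ni v}c_e\qquad\text{for all }r,v. \tag{6}$$

#### 3.2.3 Step 2: A Slowly Varying Partition of Unity

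Define unit vectors $f(v)=(f_r(v))_{r\in V}$ with positive entries by
$$f_r(v)^2=\frac{H_r(v)^{1/q}}{\sum_{s\in V}H_s(v)^{1/q}} .$$
The denominator is at least one. By (5) and the choice of $\tau$,
$$f_r(v)\le\frac{\delta\zeta}8=\frac{\delta}{32nm}\qquad\text{whenever $(r,v)$ is missing.} \tag{7}$$

Multiply (6) by $f_r(v)^2$ and sum over $r$ and $v$. Each edge is counted once from each end, so
$$\sum_{e=uv\in C}c_e\Big(\sum_rf_r(v)^2\frac{H_r(u)}{H_r(v)}+\sum_rf_r(u)^2\frac{H_r(v)}{H_r(u)}-2\Big)\le2n\zeta+2\beta(p).$$
By Lemma 7 in Appendix A, the bracket is at least $2(q-1)^2\|f(u)-f(v)\|^2$. Since $q-1\ge2/\delta$, we obtain
$$\mathcal E^p_C(f)\le\frac{\delta^2}4\big(\beta(p)+n\zeta\big). \tag{8}$$

This controls $f$ only on the clean edges that $p$ trusts. Admissibility extends the control to all clean edges. By (4), then $p\le\mathbf 1$, and then (3),
$$\mathcal E^p_C(f)\ge\tfrac12\big(\mathcal E_C(f)+\mathcal E_B(f)\big)-\Delta-\mathcal E_B(f)\ge\frac\delta2\,\mathcal E_C(f)-\frac{3\Delta}2 .$$
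Together with (8), this gives
$$\mathcal E_C(f)\le\frac\delta2\big(\beta(p)+n\zeta\big)+\frac{3\Delta}\delta. \tag{9}$$

#### 3.2.4 Step 3: Gluing the Fragments

We first check that the truth is feasible in (2). Let $p^*$ be the indicator of $C$. Let $K^*_{(u,a),(v,b)}$ equal $1$ if $ax_u^{-1}=bx_v^{-1}$, and $0$ otherwise. This is the matrix of an equivalence relation, so it is positive semidefinite with unit diagonal.

The entry equals $1$ exactly when $a^{-1}b=x_u^{-1}x_v$, which gives both edge constraints. Finally, $L_C-\frac12L_E=\frac12(L_C-L_B)\succeq-D$, so $p^*$ is admissible.

Now let $(p',K)$ be optimal. Comparing its value with that of $p^*$ gives
$$\sum_{e\in C}w_e(1-p'_e)\le\beta(p'). \tag{10}$$

Write $K$ as the Gram matrix of unit vectors. Let $\xi_r(v)$ be the vector of the point $(v,x_r^{-1}x_v)$. If $(r,v)$ is missing, let $\xi_r(v)$ be any unit vector. Define the unit vectors
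$$\Phi(v)=\bigoplus_{r\in V}f_r(v)\,\xi_r(v).$$

Fix an edge $e$ from $u$ to $v$, and put
$$Q_e=\langle f(u),f(v)\rangle=1-\tfrac12\|f(u)-f(v)\|^2\in(0,1].$$
Suppose that neither $(r,u)$ nor $(r,v)$ is missing. Since $(x_r^{-1}x_u)^{-1}(x_r^{-1}x_v)=x_u^{-1}x_v$, the constraints of (2) give
$$\langle\xi_r(u),\xi_r(v)\rangle=p'_e\ \text{ if }e\in C,\qquad\langle\xi_r(u),\xi_r(v)\rangle\le1-p'_e\ \text{ if }e\in B .$$
By (7), the weights $f_r(u)f_r(v)$ of the remaining indices $r$ sum to at most $\delta/(32m)$. For each of these indices, the displayed relation fails by at most $2$. Hence
$$\tfrac12\|\Phi(u)-\Phi(v)\|^2\le1-Q_ep'_e+\frac\delta{16m}\le(1-p'_e)+(1-Q_e)+\frac{\delta}{16m}\qquad(e\in C),$$
$$\tfrac12\|\Phi(u)-\Phi(v)\|^2\ge1-Q_e(1-p'_e)-\frac\delta{16m}\ge p'_e-\frac\delta{16m}\qquad(e\in B).$$

Insert these bounds in (3), and use (10) and $w(E)=1$:
$$\beta(p')\le(1-\delta)\beta(p')+\tfrac12\mathcal E_C(f)+\frac\delta{16m}+\frac\Delta2 .$$
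By (9) and $n\zeta=1/(4m)$, it follows that
$$\delta\,\beta(p')\le\frac\delta4\beta(p)+\frac\delta{8m}+\frac{2\Delta}\delta .$$
This proves Lemma 6. ∎

#### 3.2.5 Completing the Proof

The starting vector $\mathbf 1$ is admissible and has $\beta\le1$. Every later vector is admissible by (2). After $\lceil\log_4(4m)\rceil$ rounds, Lemma 6 gives
$$\beta(p)\le\frac1{4m}+\frac43\Big(\frac1{8m}+\frac{2\Delta}{\delta^2}\Big)=\frac5{12m}+\frac{8\Delta}{3\delta^2}. \tag{11}$$
Together with (10), this proves part (a).

For part (b), let $\Delta=0$. Taking traces in the domination inequality gives $w(C)\ge1/2$. By (10), $\sum_ew_ep_e\ge1/2$, so the edge chosen by Sync has $w_ep_e\ge1/(2m)$. This exceeds the bound (11) on the total over all bad edges. The chosen edge is therefore clean.

Contracting a clean edge does not change which of the remaining edges are clean. It also preserves domination, because the new quadratic forms are the old ones restricted to vectors with $y_u=y_v$. By induction, all contracted edges are clean. Thus $\hat x$ equals $x$ up to a left factor, and it passes the final test. ∎

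*Numerical accuracy.* The programs need not be solved exactly. Suppose that optimality, (1) and the edge constraints hold up to an additive error $\epsilon_0$. The same proof then adds $O(n\epsilon_0/\delta^2)$ to (11). Both conclusions have slack of order $1/m$, so inverse-polynomial accuracy suffices.

### 3.3 Proof of Theorem 3

Let $\chi_e=1$ if $e$ is marked and $\chi_e=-(1-\delta)$ otherwise. Every bad edge is marked, so for every adversary
$$L_B-(1-\delta)L_C\preceq S:=\sum_e\chi_eL_e .$$
It suffices to bound $S$, which depends only on the marks. Put $\psi(t)=\log\mathbb E\,e^{t\chi_e}$ and $s=\frac12\log\frac{1-\eta}\eta$. Then
$$\psi(s)\le\delta s+\log\big(\eta e^s+(1-\eta)e^{-s}\big)=\delta s-I(\eta). \tag{12}$$

**Part (a).** Let $\kappa=\epsilon/20$ and $\delta=\kappa(1-2\eta)/2$. By concavity of $\tanh$,
$$I(\eta)=\log\cosh s=\int_0^s\tanh t\,dt\ge\frac s2\tanh s=\frac s2(1-2\eta).$$
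So (12) gives $\psi(s)\le-(1-\kappa)I(\eta)$.

Use the weights of Lemma 8. On $\mathbf 1^\perp$, write $L_E^{-1/2}L_eL_E^{-1/2}=\ell_e\Pi_e$, where $\Pi_e$ is a rank-one projection. Then $\sum_e\ell_e\Pi_e$ is the identity, and $\ell_e\le\alpha:=2(1+2\kappa)/\lambda$. Since $\psi$ is convex with $\psi(0)=0$,
$$\log\mathbb E\exp\Big(\frac s\alpha\chi_e\ell_e\Pi_e\Big)=\psi\Big(\frac{s\ell_e}\alpha\Big)\Pi_e\preceq\frac{\psi(s)}\alpha\,\ell_e\Pi_e .$$
Lemma 9 now gives
$$\mathbb P(S\not\preceq0)\le n\,e^{\psi(s)/\alpha}\le n\exp\Big(-\frac{1-\kappa}{1+2\kappa}\Big(1+\frac\epsilon2\Big)\log n\Big)\le n^{-\epsilon/4}.$$
Theorem 2(b) completes the proof.

**Part (b).** Use unit weights and a small constant $\delta\le1-2\eta$. Then $\mathbb E\chi_e\le0$. Let $Z_{uv}=-\chi_{uv}$ if $uv$ is an edge, and $Z_{uv}=0$ otherwise. We have $-S=\operatorname{diag}(Z\mathbf 1)-Z$.

By Markov's inequality and (12),
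$$\mathbb P\big((Z\mathbf 1)_v\le\delta\log n\big)\le\exp\Big(s\delta\log n-\frac{n-1}n\,a\big(1-e^{\delta s-I(\eta)}\big)\log n\Big).$$
Since $1-e^{-I(\eta)}=(\sqrt{1-\eta}-\sqrt\eta)^2$, this is $o(1/n)$ when $\delta$ is small enough. With probability $1-o(1)$, all row sums of $Z$ therefore exceed $\delta\log n$.

The marked edges and the unmarked edges each form an Erdős–Rényi graph of expected degree $\Theta(\log n)$. With probability $1-o(1)$, the adjacency matrix of such a graph is within $O(\sqrt{\log n})$ of its mean in operator norm (Lei and Rinaldo, 2015, Theorem 5.2). Hence $\|Z-\mathbb EZ\|=O(\sqrt{\log n})$.

The off-diagonal entries of $\mathbb EZ$ are equal and nonnegative, so $\mathbb EZ\preceq0$ on $\mathbf 1^\perp$. It follows that $-S\succ0$ on $\mathbf 1^\perp$. In particular $G$ is connected, and Theorem 2(b) applies.

**Part (c).** We use Grothendieck's inequality, as in Makarychev et al. (2015) and Guédon and Vershynin (2016). Take unit weights and $\delta=1-2\eta$. Then $\mathbb ES\preceq0$. Put $N=S-\mathbb ES$.

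For $y,z\in\{\pm1\}^n$, the number $y^\top Nz$ is a sum of $m$ independent centered terms, each confined to an interval of length $8$. By Hoeffding's inequality and a union bound, $\max_{y,z}y^\top Nz\le10\sqrt{nm}$ except with probability $4^ne^{-3n}\le e^{-n}$.

Semidefinite duality and Grothendieck's inequality, whose constant is below $2$, then give
$$\min\{\operatorname{tr}D: D\text{ diagonal},\ D\succeq0,\ D\succeq N\}=\max\{\langle N,X\rangle:X\succeq0,\ X_{vv}\le1\}\le20\sqrt{nm}.$$
So the instance is $(\delta,20\sqrt{n/m})$-dominated. Run Filter and declare $e$ clean when $p_e\ge1/2$. Each misclassified edge contributes at least $1/2$ to the left side of Theorem 2(a), and the bound follows. ∎

### 3.4 Proof of Corollary 4

The norm of a graph Laplacian is at most twice the maximum degree. On $\mathbf 1^\perp$ we therefore have
$$L_B\preceq\tfrac12(1-\delta)(1-\gamma)d\cdot\mathrm{Id}\preceq\tfrac12(1-\delta)(L_B+L_C).$$
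Rearranging gives $(1+\delta)L_B\preceq(1-\delta)L_C$. The graph is connected because $\gamma<1$, so Theorem 2(b) applies. ∎

## 4. Conclusion

Spectral domination of the corrupted edges by the clean ones suffices for efficient exact synchronization over every group. Under Massart corruption, this yields the optimal edge-connectivity condition at every fixed rate below $1/2$. The size of the group affects neither the condition nor the number of operations.

The result concerns polynomial-time solvability, and the algorithm as stated is not practical. We do not know whether the exponent must grow as $\delta\to0$. We have also assumed that clean measurements are exact. For continuous groups, it would be useful to allow small noise on the clean edges.

## Appendix A. Technical Lemmas

The first lemma is the inequality used in Step 2.

**Lemma 7.** *Let $q\ge2$ be an integer, and let $h,h'$ be vectors with positive entries. Let $f,f'$ be the positive unit vectors with $f_r^2\propto h_r^{1/q}$ and $(f'_r)^2\propto(h'_r)^{1/q}$. Put*
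$$A=\sum_r(f'_r)^2\frac{h_r}{h'_r},\qquad A'=\sum_rf_r^2\frac{h'_r}{h_r}.$$
*Then $A+A'-2\ge2(q-1)^2\|f-f'\|^2$.*

**Proof.** Let $Q=\langle f,f'\rangle$ and $\sigma_r=\log(f_r/f'_r)$. Draw $r$ and $s$ independently with probabilities $f_rf'_r/Q$. The ratio $h_r/h'_r$ is a constant multiple of $e^{2q\sigma_r}$, and this constant cancels in the product $AA'$. By the symmetry between $r$ and $s$,
$$AA'=Q^2\,\mathbb E\,e^{(2q-1)(\sigma_r-\sigma_s)}=Q^2\,\mathbb E\cosh\big((2q-1)(\sigma_r-\sigma_s)\big).$$

Because $f$ and $f'$ are unit vectors, $\mathbb Ee^{\sigma_r}=\mathbb Ee^{-\sigma_r}=1/Q$. Hence $\mathbb E\cosh(\sigma_r-\sigma_s)=Q^{-2}$. Define $t\ge0$ by $\cosh t=Q^{-2}$.

The Chebyshev polynomial that maps $\cosh z$ to $\cosh((2q-1)z)$ is convex on $[1,\infty)$. Jensen's inequality therefore gives
$$AA'\ge\frac{\cosh((2q-1)t)}{\cosh t}\ge\cosh^2((q-1)t).$$
The last step uses $\cosh(y+z)\ge\cosh y\cosh z$ for $y,z\ge0$, twice.

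Comparing power series shows that $\cosh(kt)-1\ge k^2(\cosh t-1)$ for $k\ge1$. So
$$A+A'-2\ge2\sqrt{AA'}-2\ge2(q-1)^2(Q^{-2}-1)\ge4(q-1)^2(1-Q).$$
Finally, $2(1-Q)=\|f-f'\|^2$. ∎

The second lemma finds weights under which no edge has much influence. It adapts the weight-update procedure of Asadpour et al. (2017) for maximum-entropy spanning trees. The *leverage* of an edge is $\ell_e=\operatorname{tr}(L_E^+L_e)$.

**Lemma 8.** *Let $G$ have edge connectivity $\lambda\ge1$, and let $0<\kappa\le1/2$. In time polynomial in $m$ and $1/\kappa$, one can find positive weights with $\ell_e\le2(1+2\kappa)/\lambda$ for every edge.*

**Proof.** Start from unit weights. While some edge violates the bound, multiply its weight by $1-\kappa$.

Let $\mathcal T(w)=\sum_T\prod_{e\in T}w_e$, where the sum is over spanning trees. By Kirchhoff's theorem, $\ell_e$ is the fraction of this sum that comes from trees containing $e$. An update therefore multiplies $\mathcal T$ by $1-\kappa\ell_e$. After $j$ updates,
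$$\mathcal T(w)\le2^m\exp\big(-2j\kappa(1+2\kappa)/\lambda\big).$$

For a lower bound, give each edge the cost $-\log w_e\ge0$. The total cost is $-j\log(1-\kappa)\le j\kappa(1+\kappa)$. Suppose that the edges of cost at most $t$ form $k\ge2$ components. Then $G$ has at least $\lambda k/2$ edges of cost above $t$, while a minimum spanning tree has $k-1$ of them.

Integrating over $t\ge0$ shows that this tree costs at most $2/\lambda$ times the total. Hence
$$\mathcal T(w)\ge\exp\big(-2j\kappa(1+\kappa)/\lambda\big).$$
The two bounds give $j\le\lambda m/\kappa^2$. ∎

The last lemma is the matrix Laplace transform bound.

**Lemma 9** (Tropp, 2012, Theorem 3.6). *For independent random symmetric matrices $X_e$ and any $\theta>0$,*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_eX_e\Big)\ge0\Big)\le\operatorname{tr}\exp\Big(\sum_e\log\mathbb E\,e^{\theta X_e}\Big).$$

## Appendix B. Proof of Theorem 5

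Fix an element $g\ne1$ of $\Gamma$.

**Part (a).** Let $n=2k+1$ and $b=\lambda/2$. Take the cycle on $0,1,\dots,2k$, and replace each edge by a bundle of $b$ parallel edges. The edge connectivity is $\lambda$.

Draw $z\in\{0,1\}^{2k}$ uniformly among the vectors with $k$ ones, and set $x_i=g^{z_1+\dots+z_i}$. Recovering $x$ determines $z$. The bundle between $2k$ and $0$ has a known value, and the adversary leaves it clean. In the bundle from $i-1$ to $i$, marked edges report $g^{1-z_i}$.

Let $N_i$ count the edges of that bundle that report $g$. The posterior probability of $z$ is proportional to
$$\Big(\frac{1-\eta}{\eta}\Big)^{2\sum_iz_iN_i}.$$
Each bundle independently has a strict majority of marked edges with probability at least
$$\binom b{\lfloor b/2\rfloor+1}\eta^{\lfloor b/2\rfloor+1}(1-\eta)^{\lceil b/2\rceil-1}\ge\frac{\eta\,e^{-bI(\eta)}}{2(b+1)}\ge n^{-1+\epsilon/2-o(1)}.$$

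With probability $1-o(1)$, this happens for some $i$ with $z_i=1$ and for some $j$ with $z_j=0$. Then $N_i<b/2<N_j$, and exchanging $z_i$ with $z_j$ strictly increases the posterior. So the maximum a posteriori estimator fails. No estimator has a larger probability of success.

**Part (b).** Split the nodes into equal halves $U$ and $U'$. Let $F$ be an $(n/4)$-regular bipartite graph between them. Let $x$ equal $1$ everywhere, and let $x'$ equal $1$ on $U$ and $g$ on $U'$.

Take the measurements from $x'$ on $F$, and from $x$ on all other edges. Under either labeling, every node meets exactly $n/4$ bad edges. The data are the same in both cases, and the two labelings do not differ by a common left factor. ∎
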